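\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}} \def\EE{\mathbb{E}}
\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\C{\mathbf{C}} \def\G{\mathbf{G}}
\def\I{\mathbf{I}} \def\P{\mathbf{P}} \def\Q{\mathbf{Q}} \def\U{\mathbf{U}}
\def\X{\mathbf{X}} \def\Z{\mathbf{Z}}
\def\cE{\mathcal{E}} \def\cF{\mathcal{F}} \def\cH{\mathcal{H}} \def\cK{\mathcal{K}}
\def\cM{\mathcal{M}} \def\cS{\mathcal{S}} \def\cT{\mathcal{T}} \def\cV{\mathcal{V}}
\def\Lip{\mathrm{Lip}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}

\title{When Is a Union of Subspaces a Local Minimum of\\ Self-Expressive Deep Subspace Clustering?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
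Self-expressive deep subspace clustering trains an encoder with a subspace clustering loss, in the hope that curved clusters will be mapped to linear subspaces. Haeffele, You and Vidal showed that the global minimizers of this loss are degenerate. Training is a local search, however, so we ask whether the intended embeddings are at least local minimizers. For the $\ell_1$ loss with unit-norm features, in the limit of many samples from $k$-dimensional manifolds, the answer changes at $k=2$. For every Lipschitz encoder, the centered and rescaled loss converges to an explicit energy of the embedding in projective space. When $k\geq3$, no encoder that preserves dimension is a local minimizer, even if only its last linear layer may move. When $k=2$, the energy is area. Every local minimizer is then a union of subspaces up to a set of zero area, and every regularly covered union of subspaces is a local minimizer. For closed curves the same holds, provided the subspaces are covered uniformly. Finally, raising the excess loss of each point to the power $k/2$ yields the two-dimensional behavior in every dimension.
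\end{abstract}

\section{Introduction and Background}

The aim of subspace clustering is to divide unlabeled points into groups, each lying in a low-dimensional linear subspace. Sparse subspace clustering \citep{EV13} does this by writing every column of a data matrix $\Z\in\R^{d\times N}$ as a sparse combination of the remaining columns. The coefficients minimize
\begin{equation}\label{eq:F}
F(\Z,\C)=\tfrac12\|\Z\C-\Z\|_F^2+\lambda\|\C\|_1\qquad\text{subject to}\quad\mathrm{diag}(\C)=0,
\end{equation}
and their magnitudes serve as edge weights for spectral clustering.

\subsection{Global and Local Minimizers of the Deep Model}

To handle curved clusters, self-expressive deep subspace clustering (SEDSC) takes $\Z_i=\Phi(\X_i)$ for a trainable encoder $\Phi$ and minimizes a loss such as \eqref{eq:F} over both $\Phi$ and $\C$ \citep{Ji17,Peng17}. The premise is that the loss will straighten the clusters. \citet{HYV21} tested this premise by computing the global minimizers under three normalizations of $\Z$, and found all of them degenerate. The mildest case is \textbf{instance normalization}, $\|\Z_i\|=1$. There, by their Theorem~4, every point of an optimal embedding is a copy of another point up to sign.

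Later work has changed the objective. \citet{Meng25} add a log-determinant term and give conditions under which the optimal features have full rank. They obtain a union of subspaces under a further coherence condition on the solution, which they support empirically. \citet{Wang24} prove that the local optima of the regularized coding rate reduction are unions of orthogonal subspaces, but that objective is given the class labels. Both analyses treat the features as free variables.

This leaves a possible defense of the original model. SEDSC is trained by local search, usually from a pretrained encoder, and it need never come near a global minimizer. Its premise would survive if unions of subspaces were \emph{local} minimizers and curved embeddings were not. We are not aware of earlier work that examines this possibility.

Our analysis draws on two other literatures. First, sums of powers of nearest-neighbor distances on a manifold are known to converge to R\'enyi entropy integrals, with volume as a special case \citep{CH04,PY13}. We use the Poisson approximation method of \citet{PY13}. The local problem that appears in our limit is the locality regularized least squares problem of \citet{MMT24}. Second, \citet{Sim68} and \citet{LS73} studied the stability of minimal submanifolds by averaging over a finite-dimensional family of deformations. In this way \citet{Ohn86} proved that the only smooth closed stable minimal submanifolds of real projective space are the projective subspaces. That these subspaces minimize volume in their mod~2 homology classes is a classical consequence of the Crofton formula.

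\subsection{Paper Contributions}

We study the instance normalized model for fixed $\lambda$ as the number of samples from $k$-dimensional manifolds tends to infinity. Theorem~\ref{thm:limit} finds the limit of the loss for every Lipschitz encoder, including ReLU networks and encoders that fold or flatten the data. Setting aside the encoders that lose dimension, its local minimizers are as follows.
\begin{itemize}
\item For $k\geq3$ there are none. Even a perfect union of subspaces is improved by an arbitrarily small change of the last layer (Theorem~\ref{thm:mean}).
\item For $k=2$ each of them is a union of $3$-dimensional subspaces, up to a set of zero area (Theorem~\ref{thm:rigid}). Conversely, every such union that is regularly covered is a local minimizer, even if the subspaces intersect (Theorem~\ref{thm:stable}).
\item For $k=1$, among smoothly immersed closed curves that do not overlap one another, they are exactly the uniformly covered $2$-dimensional subspaces (Theorem~\ref{thm:curves}).
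\end{itemize}
The necessary conditions for $k\geq2$ use only the last linear layer, so they require no expressivity of the network. They follow from an exact mean value identity and from a rigidity theorem. The latter reaches Ohnita's conclusion for arbitrary Lipschitz images, assuming local minimality under projective maps alone. We prove these results for a family of losses containing \eqref{eq:F}, and in each dimension one member of the family behaves as \eqref{eq:F} does for $k=2$.

\myparagraph{Notation} Matrices are bold, $\Z_i$ is the $i$th column of $\Z$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $[u]$ for the line through $u\neq0$, viewed as a point of the projective space $\mathbb{RP}^{d-1}=\mathbb S^{d-1}/\{\pm1\}$, and $[\cS]$ for the set of lines in a subspace $\cS$. The $k$-dimensional Hausdorff measure is $\cH^k$, and ``null'' refers to it. If $\dim\cS=k+1$, then $\omega_k=\cH^k([\cS])$ is half the volume of $\mathbb S^k$. Finally, $\|\Phi\|_\Lip$ is the sum of the supremum norm and the Lipschitz constant of $\Phi$.

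\section{Theoretical Analysis}

Let $\cM\subset\R^{d_x}$ be a compact smooth manifold of dimension $k\geq1$, possibly with boundary. Its connected components $\cM_j$ are the clusters. The points $\X_1,\dots,\X_N$ are drawn independently from a law $\nu$ with a smooth positive density $f$ on $\cM$. An \textbf{encoder} is a Lipschitz map $\Phi:\cM\to\mathbb S^{d-1}$, where $d\geq k+1$, and $\Z_i=\Phi(\X_i)$. We fix $\lambda\in(0,1)$. This loses nothing, since for $\lambda\geq1$ the choice $\C=0$ is optimal for every encoder. All proofs are in Section~\ref{sec:proofs}.

\subsection{The Large-Sample Loss}

The minimization over $\C$ separates by columns, so $\min_\C F(\Z,\C)=N(\lambda-\lambda^2/2)+\sum_ie_i$, where
\begin{equation}
e_i=\min_{c:\,c_i=0}\Big\{\tfrac12\|\Z c-\Z_i\|^2+\lambda\|c\|_1\Big\}-\Big(\lambda-\frac{\lambda^2}{2}\Big).
\end{equation}
The \textbf{excess} $e_i$ is nonnegative, and it vanishes exactly when $\pm\Z_i$ occurs in another column (Lemma~\ref{lem:excess}). Thus the total excess measures how far the loss is from its value at the degenerate solutions of \citet{HYV21}. For $p>0$ define
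\begin{equation}
L_N(\Phi)=N^{\alpha-1}\sum_{i=1}^Ne_i^{\,p},\qquad\alpha=\frac{2p}{k}.
\end{equation}
\emph{The SEDSC model is the case $p=1$, for which $\alpha=2/k$.}

Since $F$ ignores the signs of the columns, the natural image of an encoder is $\Sigma=\{[\Phi(x)]:x\in\cM\}\subset\mathbb{RP}^{d-1}$. Let $\rho$ be the density, with respect to $\cH^k$ on $\Sigma$, of the absolutely continuous part of the law of $[\Phi(\X_1)]$. It is bounded away from zero almost everywhere on $\Sigma$, so the \textbf{energy}
\begin{equation}
\cE_\alpha(\Phi)=\int_\Sigma\rho^{1-\alpha}\,d\cH^k
\end{equation}
is finite.

\begin{theorem}\label{thm:limit}
There is a constant $\beta=\beta(k,p,\lambda)\in(0,\infty)$ such that, for every encoder $\Phi$,
\[
L_N(\Phi)\longrightarrow\beta\,\cE_\alpha(\Phi)\quad\text{in mean square as }N\to\infty.
\]
\end{theorem}

The parameter $\lambda$ enters only through $\beta$, so it has no effect on the limiting landscape. The energy is zero exactly when $D\Phi$ has rank below $k$ almost everywhere. We call such encoders \textbf{collapsed}. They are the global minimizers of the limit. The energy has no curvature term, and so it is not evident that it should favor subspaces at all.

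We call $\Phi$ a \textbf{local minimizer} if it minimizes $\cE_\alpha$ among the encoders in some $\|\cdot\|_\Lip$-ball around it. A much weaker requirement involves only the encoders
\[
(\A\cdot\Phi)(x)=\frac{\A\Phi(x)}{\|\A\Phi(x)\|},\qquad\A\in\R^{d\times d}\text{ invertible}.
\]
We call $\Phi$ a \textbf{last-layer minimizer} if $\A\mapsto\cE_\alpha(\A\cdot\Phi)$ has a local minimum at $\I$. Suppose a network ends with a fully connected layer followed by normalization. Then $\A\cdot\Phi$ is obtained by multiplying the weights and bias of that layer by $\A$. Hence every local minimum in the weights of such a network gives a last-layer minimizer.

\subsection{The Effect of the Last Layer}

On average, a randomly oriented change of the last layer multiplies the energy by a factor that depends on neither the data nor the encoder.

\begin{theorem}\label{thm:mean}
Let $\B\neq0$ be a symmetric $d\times d$ matrix of trace zero, and let $\U$ be a uniformly random orthogonal matrix. There is a number $\psi_\alpha(\B)$, depending only on $\B,\alpha,k,d$, such that every encoder satisfies
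\begin{equation}\label{eq:mean}
\EE_\U\,\cE_\alpha\big(e^{\U^\top\B\U}\cdot\Phi\big)=\psi_\alpha(\B)\,\cE_\alpha(\Phi).
\end{equation}
We have $\psi_\alpha(\B)<1$ for $\alpha<1$, $\psi_1(\B)=1$, and $\psi_\alpha(\B)>1$ for $\alpha>1$. As $\B\to0$,
\begin{equation}\label{eq:psi}
\psi_\alpha(\B)=1-\alpha(1-\alpha)\frac{k(k+1)}{(d-1)(d+2)}\|\B\|_F^2+O(\|\B\|_F^3).
\end{equation}
In particular, for $\alpha<1$ every last-layer minimizer is collapsed.
\end{theorem}

For SEDSC, $\alpha<1$ means $k\geq3$. In these dimensions the defense by local search fails. If a non-collapsed encoder is a critical point in its last layer, then \eqref{eq:psi} gives it a direction of strictly negative curvature. Moreover, repeating \eqref{eq:mean} with one fixed small $\B$ drives the expected energy to zero geometrically, while all earlier layers stay frozen.

\subsection{Surfaces and the Critical Exponent}

At $\alpha=1$ the density drops out and $\cE_1(\Phi)=\cH^k(\Sigma)$ is the volume of the image, with overlaps counted once. This is SEDSC for $k=2$, and it is the loss $\sum_ie_i^{k/2}$ for general $k$.

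\begin{theorem}\label{thm:rigid}
For any encoder $\Phi$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\Phi$ is a last-layer minimizer of $\cE_1$.
\item[(b)] $\cE_1(\A\cdot\Phi)$ has the same value for all invertible $\A$.
\item[(c)] There are $K\geq0$ subspaces $\cS_1,\dots,\cS_K$ of dimension $k+1$ such that $\Sigma$ is the union of $[\cS_1],\dots,[\cS_K]$ and a null set.
\end{enumerate}
If these hold and $\Phi$ is a $C^1$ immersion, then each cluster is mapped into a single $\cS_j$.
\end{theorem}

Thus local optimality in only $d^2$ parameters forces the embedding to be flat, whatever the rest of the network may be. It also forces each subspace to be filled completely. For the converse we must allow nonlinear perturbations, and we need a subspace that is filled to stay filled.

We say that $\Phi$ \textbf{regularly covers} the distinct $(k+1)$-dimensional subspaces $\cS_1,\dots,\cS_K$ if $\Sigma=\bigcup_j[\cS_j]$ and the following holds for every $j$ and every unit vector $u\in\cS_j$. Some open subset of the interior of $\cM$ is mapped by $\Phi$ or by $-\Phi$, as a $C^1$ diffeomorphism, onto a neighborhood of $u$ in the unit sphere of $\cS_j$.

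\begin{theorem}\label{thm:stable}
If $\Phi$ regularly covers $\cS_1,\dots,\cS_K$, then there is $\epsilon>0$ such that every encoder $\Psi$ with $\|\Psi-\Phi\|_\Lip<\epsilon$ satisfies
\[
\cE_1(\Psi)\geq\cE_1(\Phi)=K\omega_k .
\]
Equality holds only if the image of $\Psi$ is also a union of $K$ subspaces and a null set.
\end{theorem}

No condition is placed on the angles between the subspaces or on the sampling density. There is no topological obstruction either. In each cluster one may wrap an open coordinate ball around the unit sphere of $\cS_j$ minus a point, and send the rest of the cluster to that point. A cluster that is a disc or a sphere can even be embedded so as to cover $\cS_j$ regularly.

Theorems~\ref{thm:rigid} and~\ref{thm:stable} justify the premise of SEDSC for surfaces. They also show how to recover it when $k\geq3$ is known: replace $\sum_ie_i$ by $\sum_ie_i^{k/2}$. For fixed $\Z$ this leaves the optimal $\C$ unchanged. By Theorem~\ref{thm:mean}, no smaller power works.

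\subsection{Curves and Larger Exponents}

For $\alpha>1$, which includes SEDSC on curves, the energy also penalizes uneven density.

\begin{theorem}\label{thm:curves}
Let $\alpha>1$ and let $\cM$ have no boundary. Let $\Phi$ be a smooth immersion for which the images $\Sigma_j\subset\mathbb{RP}^{d-1}$ of the clusters have pairwise null intersections. Then $\Phi$ is a local minimizer of $\cE_\alpha$ if and only if, for every $j$, we have $\Sigma_j=[\cS_j]$ for a subspace of dimension $k+1$ and $\rho$ is almost everywhere constant on $\Sigma_j$.
\end{theorem}

\subsection{Trained Encoders}

Theorem~\ref{thm:limit} concerns a fixed encoder, whereas a trained encoder depends on the sample. The next result transfers the necessary conditions to the empirical loss, uniformly over two kinds of families.

\begin{proposition}\label{prop:finite}
Let $\cF$ be either
\begin{enumerate}
\item[(i)] $\{\A\cdot\Phi_0:\A\in\cK\}$, where $\Phi_0$ is an encoder and $\cK$ is a compact set of invertible matrices, or
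\item[(ii)] a $\|\cdot\|_\Lip$-compact set of encoders $\Phi$ for which $x\mapsto[\Phi(x)]$ is bi-Lipschitz.
\end{enumerate}
Suppose $\cF$ contains no last-layer minimizer of $\cE_\alpha$. Then for every $\epsilon>0$ there is $c>0$ such that, with probability tending to one, every $\Phi\in\cF$ admits an invertible $\A$ with $\|\A-\I\|\leq\epsilon$ and $L_N(\A\cdot\Phi)\leq L_N(\Phi)-c$.
\end{proposition}

For SEDSC with $k\geq3$, the hypothesis says only that no member of $\cF$ is collapsed, and this is automatic in case (ii).

\section{Examples}

\myparagraph{The loss counts subspaces} For SEDSC on surfaces no rescaling is needed, and the constant $\beta$ has a closed form.

\begin{proposition}\label{prop:const}
If $k=2$, then for every encoder, in mean square,
\[
\min_\C F(\Z,\C)-N\Big(\lambda-\frac{\lambda^2}2\Big)\longrightarrow\lambda(1-\lambda)(2-\lambda)\,\frac{\cH^2(\Sigma)}{2\pi}.
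\]
\end{proposition}

Since $\omega_2=2\pi$, the limit at any last-layer minimizer is $K\lambda(1-\lambda)(2-\lambda)$, where $K$ is the number of subspaces.

\myparagraph{Flatness is not enough} Map a disc onto a spherical cap of angular radius $\vartheta<\pi$ inside one $3$-dimensional subspace. Then $\cE_1=2\pi\min\{1-\cos\vartheta,1\}$. For $\vartheta<\pi/2$ the cluster is perfectly linear, and yet the loss rewards shrinking it. For $\vartheta>\pi/2$ the cap overlaps its own negative, and Theorem~\ref{thm:stable} makes it a local minimizer.

\myparagraph{The role of signs} Let $\nu$ be uniform on $\mathbb S^k$ and put $\Phi_t(x)=(x\cos t,\sin t)$ for $0\leq t<\pi/2$. This family slides a great sphere towards a pole and shrinks it from the start. Nevertheless,
\[
\cE_\alpha(\Phi_0)=\omega_k^\alpha,\qquad\cE_\alpha(\Phi_t)=(2\omega_k\cos^kt)^\alpha\quad\text{for }t>0.
\]
At $t=0$ each point can use the negatives of the points opposite to it as close neighbors. Leaving the subspace removes these neighbors and creates a barrier.

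\section{Conclusions}

In the large-sample limit, whether sparse self-expression can hold an encoder at a union of subspaces depends on the intrinsic dimension. It can for curves and surfaces, and for surfaces it can hold a non-collapsed encoder nowhere else. From dimension three onward, the degeneracy that \citet{HYV21} found at global minimizers extends to all local ones, unless the excess is raised to a power of at least $k/2$.

These results assume noiseless clusters of equal dimension, fixed $\lambda$, and no decoder or covariance term. They do not distinguish among collapsed encoders, some of which may still cluster well. Theorems~\ref{thm:stable} and~\ref{thm:curves} concern the limiting energy in the Lipschitz topology. They do not assert exact local minimality at finite $N$, or that gradient descent finds these minimizers. We have not tested the modified loss experimentally.

\section{Proofs of Results in Main Paper}\label{sec:proofs}

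We use four standard facts from geometric measure theory \citep{Fed69,AFP00}. Put $\phi(x)=[\Phi(x)]$. Let $\cM_+$ and $\cM_0$ be the sets of interior points at which $\Phi$ is differentiable with rank equal to $k$ and less than $k$, respectively. By Rademacher's theorem they cover almost all of $\cM$.

\begin{enumerate}
\item[(G1)] \emph{Area formula.} The set $\phi(\cM\setminus\cM_+)$ is null. The image of $\nu|_{\cM_+}$ under $\phi$ is $\rho\,\cH^k|_\Sigma$, where
\[
\rho(y)=\sum_{x\in\cM_+\cap\phi^{-1}(y)}\frac{f(x)}{J\phi(x)}
\]
and $J\phi$ is the $k$-dimensional Jacobian. Since $J\phi$ is bounded, $\rho$ is bounded away from zero a.e.\ on $\Sigma$.
\item[(G2)] \emph{Tangent planes.} Let $\mu$ be the sum of the laws of $\Phi(\X_1)$ and $-\Phi(\X_1)$. For a.e.\ $y=[u]\in\Sigma$, the measures $r^{-k}\mu(u+r\,\cdot)$ converge vaguely as $r\to0$ to $\rho(y)\cH^k|_{\cT_y}$, where $\cT_y\subset u^\perp$ is the approximate tangent plane. For the absolutely continuous part this is \citet[Theorem~2.83]{AFP00}. The remaining part is carried by a null set, so it has $k$-density zero a.e.\ by their Theorem~2.56.
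\item[(G3)] \emph{Locality.} Two $k$-rectifiable sets have the same approximate tangent plane at almost every point of their intersection.
\item[(G4)] \emph{Crofton formula.} If $\Gamma\subset\mathbb{RP}^{d-1}$ is $k$-rectifiable and $\mathcal W$ is a uniformly random subspace of codimension $k$, then $\cH^k(\Gamma)=\omega_k\,\EE\,\#(\Gamma\cap[\mathcal W])$.
\end{enumerate}
We write $\cS_y=\R u+\cT_y$ for the $(k+1)$-dimensional subspace tangent to $\Sigma$ at $y$. We let $\Q(y)\in\R^{d\times(k+1)}$ be a measurably chosen orthonormal basis of $\cS_y$ whose first column is $u$.

\subsection{Proof of Theorem \ref{thm:limit}}

We first replace the excess by a homogeneous function of the differences between points. Let $\cV$ be a nonempty locally finite family of vectors in $\R^d$, and let $\delta(\cV)=\min_{v\in\cV}\|v\|$. For a finitely supported probability vector $w$ on $\cV$, put
\[
q=\sum_vw_v\|v\|^2,\qquad\bar v=\sum_vw_vv,\qquad
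G(w,\cV)=\frac{1-\lambda}{2}\big(\lambda q+(1-\lambda)\|\bar v\|^2\big),
\]
and let $g(\cV)=\inf_wG(w,\cV)$. The function $g$ is rotation invariant and homogeneous of degree two.

\begin{lemma}\label{lem:g}
With $\delta=\delta(\cV)$, the following hold.
\begin{enumerate}
\item[(a)] $\frac12\lambda(1-\lambda)\delta^2\leq g(\cV)\leq\frac12(1-\lambda)\delta^2$.
\item[(b)] If $\cV_n\to\cV$ vaguely as counting measures, then $g(\cV_n)\to g(\cV)$.
\item[(c)] If $\cV'$ arises by moving each $v\in\cV$ a distance at most $\eta\|v\|$, then $\big|\sqrt{g(\cV')}-\sqrt{g(\cV)}\big|\leq\eta\lambda^{-1/2}\sqrt{g(\cV)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The lower bound follows from $q\geq\delta^2$. For the upper bound, put all weight on a shortest vector $v_0$.

(b) We need only consider weights that do at least as well as $v_0$, and these have $q\leq\delta^2/\lambda$. Given $R>\delta$, move all weight outside the closed ball $B_R$ to $v_0$. This does not increase $q$, and it moves $\bar v$ by at most $\sum_{\|v\|>R}2w_v\|v\|\leq2q/R$. The old and new means both have norm at most $\sqrt q$. Therefore
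\[
0\leq g(\cV\cap B_R)-g(\cV)\leq2\lambda^{-3/2}\delta^3/R .
\]
If $\cV$ has no point on $\partial B_R$, then the finite configurations $\cV_n\cap B_R$ converge to $\cV\cap B_R$, and so do their values of $g$ and $\delta$. Now let $R\to\infty$.

(c) For fixed $w$, the quantity $\sqrt{G(w,\cV)}$ is a seminorm of the family $\cV$, and $\lambda q\leq2G/(1-\lambda)\leq q$. The family of displacements therefore has seminorm at most $\eta\lambda^{-1/2}\sqrt{G(w,\cV)}$. Apply the triangle inequality and take infima.
\end{proof}

\begin{lemma}\label{lem:excess}
Let $\cV_i=(\pm\Z_j-\Z_i)_{j\neq i}$, $\delta_i=\delta(\cV_i)$ and $\lambda_0=\min\{\lambda,1-\lambda\}$. Then
\[
(1-\delta_i/\lambda_0)_+^2\;g(\cV_i)\leq e_i\leq g(\cV_i),
\]
and $e_i=0$ if and only if $\delta_i=0$.
\end{lemma}

\begin{proof}
Minimizing over signed coefficients on the $\Z_j$ is equivalent to minimizing over nonnegative coefficients on the $\pm\Z_j$. Write the latter as $sw$, with $s\geq0$ and $w$ a probability vector. The residual is $(1-s)\Z_i-s\bar v$. All columns have unit norm, so $-2\langle\Z_i,v\rangle=\|v\|^2$ for $v\in\cV_i$. Expanding the square shows that $2e_i$ is the minimum over $(s,w)$ of
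\begin{equation}\label{eq:identity}
\|(1-s)\Z_i-s\bar v\|^2+2\lambda(s-1)+\lambda^2=(1-\lambda-s)^2+s(1-s)q+s^2\|\bar v\|^2 .
\end{equation}
Taking $s=1-\lambda$ gives $e_i\leq g(\cV_i)$. If $s>1$, the left side exceeds $\lambda^2$. If $s\leq1$, all terms on the right are nonnegative. Hence $e_i\geq0$, and $e_i=0$ forces $s=1-\lambda$ and $q=0$. This proves the last claim.

Now let $\delta_i<\lambda_0$. Then $2e_i\leq\delta_i^2<\lambda^2$, so an optimal $s$ satisfies $s\leq1$ and $|1-\lambda-s|\leq\delta_i$. It follows that $s\geq(1-\lambda)(1-\delta_i/\lambda_0)$ and $1-s\geq\lambda(1-\delta_i/\lambda_0)$. Inserting these into \eqref{eq:identity} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Put $\xi_i=(N^{2/k}e_i)^p$, so that $L_N=N^{-1}\sum_i\xi_i$. A ball of radius $r\leq\mathrm{diam}\,\cM$ centered on $\cM$ has $\nu$-measure at least a constant times $r^k$. Since $\Phi$ is Lipschitz, there is $c>0$ with
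\begin{equation}\label{eq:tail}
\Pr(N^{1/k}\delta_i>t)\leq e^{-ct^k}\qquad(t>0,\ N\geq2).
\end{equation}
As $e_i\leq\delta_i^2$, every moment of $\xi_i$ is bounded uniformly in $N$.

Let $\Pi$ and $\Pi'$ be independent Poisson processes of intensity one on $\R^k$, and set $\beta=\EE\,g(\Pi)^p$. By Lemma~\ref{lem:g}(a), $0<\beta<\infty$. Define $\kappa(x)=\rho(\phi(x))^{-\alpha}$ on $\cM_+$ and $\kappa(x)=0$ elsewhere. By (G1), $\int\kappa\,d\nu=\cE_\alpha(\Phi)$. We claim that for almost every $(x_1,x_2)$, conditionally on $\X_1=x_1$ and $\X_2=x_2$,
\begin{equation}\label{eq:joint}
(\xi_1,\xi_2)\longrightarrow\big(\kappa(x_1)g(\Pi)^p,\ \kappa(x_2)g(\Pi')^p\big)\quad\text{in law}.
\end{equation}

Suppose first that $x_1\in\cM_0$, and let $\eta>0$. The set $\{v:\|D\Phi(x_1)v\|<\eta\}$ has infinite volume. Rescaling a chart at $x_1$ by $N^{1/k}$ and applying Fatou's lemma gives
\[
N\,\nu\{x:\|\Phi(x)-\Phi(x_1)\|<\eta N^{-1/k}\}\to\infty .
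\]
Thus $N^{1/k}\delta_1\to0$ in probability, and hence $\xi_1\to0$ in probability.

Suppose next that $x_1\in\cM_+$. By (G1) we may assume that (G2) holds at $y=\phi(x_1)$. Then $y$ is not an atom of the law of $\phi(\X_2)$, so we may also assume $\phi(x_2)\neq y$. For large $N$, each of the independent points $\X_3,\dots,\X_N$ contributes at most one point of $N^{1/k}\cV_1$ to a given bounded window, and $x_2$ contributes none. By (G2) and the Poisson limit theorem, $N^{1/k}\cV_1$ converges in law to a Poisson process of intensity $\rho(y)$ on $\cT_y$. Lemmas~\ref{lem:g}(b) and~\ref{lem:excess}, with homogeneity, show that $\xi_1$ converges in law to $\rho(y)^{-2p/k}g(\Pi)^p$.

The same arguments apply to $x_2$. If both points lie in $\cM_+$, the shrinking windows around $\phi(x_1)\neq\phi(x_2)$ are eventually disjoint. The two processes then converge jointly to independent Poisson processes. In the other cases one of the limits is the constant zero. This proves \eqref{eq:joint}.

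Integrating over $(x_1,x_2)$ and using the moment bounds, we obtain $\EE\xi_1\to\beta\cE_\alpha(\Phi)$ and $\EE\xi_1\xi_2\to(\beta\cE_\alpha(\Phi))^2$. By exchangeability, $\EE L_N=\EE\xi_1$ and $\EE L_N^2=N^{-1}\EE\xi_1^2+(1-N^{-1})\EE\xi_1\xi_2$. The theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mean}}

The identity rests on the fact that a Jacobian averages to one, the mechanism behind the Poisson formula of \citet{Fur63}.

\begin{proof}
Let $\Q\in\R^{d\times(k+1)}$ have orthonormal columns. The derivative of $u\mapsto\A u/\|\A u\|$ is $\A/\|\A u\|$ followed by the projection onto $(\A u)^\perp$. Hence its Jacobian at $\Q_1$, along the plane spanned by the other columns, is
\begin{equation}\label{eq:J}
J_\A(\Q)=\frac{\det(\Q^\top\A^\top\A\Q)^{1/2}}{\|\A\Q_1\|^{k+1}}.
\end{equation}
An invertible $\A$ acts as a diffeomorphism of $\mathbb{RP}^{d-1}$. It preserves null sets, multiplies the volume element of $\Sigma$ by $J_\A$, and divides $\rho$ by $J_\A$. Therefore
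\begin{equation}\label{eq:change}
\cE_\alpha(\A\cdot\Phi)=\int_\Sigma J_\A(\Q(y))^\alpha\,\rho(y)^{1-\alpha}\,d\cH^k(y).
\end{equation}
Take $\A=e^\B$. Then $e^{\U^\top\B\U}=\U^\top\A\U$ and $J_{\U^\top\A\U}(\Q(y))=J_\A(\U\Q(y))$. For every $y$ the frame $\U\Q(y)$ is uniformly distributed. So \eqref{eq:mean} holds with $\psi_\alpha(\B)=\EE J^\alpha$, where $J=J_\A(\Q)$ for a uniformly random frame $\Q$.

Given the span $\cS$ of $\Q$, the column $\Q_1$ is uniform on the unit sphere of $\cS$. The map $u\mapsto\A u/\|\A u\|$ is a diffeomorphism from this sphere onto the unit sphere of $\A\cS$, which has the same volume. Hence $\EE J=1$. Since $\B\neq0$ has trace zero, there are two unit vectors with different values of $\|\A u\|$. They lie in a common $(k+1)$-dimensional subspace, so the continuous function $J$ is not constant. The strict form of Jensen's inequality now gives the comparison of $\psi_\alpha(\B)$ with $1$.

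By \eqref{eq:J}, we have $J=1+\langle\B,\mathbf D\rangle+O(\|\B\|_F^2)$ with $\mathbf D=\Q\Q^\top-(k+1)\Q_1\Q_1^\top$. Since $\EE J=1$ exactly,
\[
\EE J^\alpha=1-\tfrac12\alpha(1-\alpha)\,\EE\langle\B,\mathbf D\rangle^2+O(\|\B\|_F^3).
\]
The matrix $\mathbf D$ has trace zero and $\|\mathbf D\|_F^2=k^2+k$. Orthogonal conjugation acts irreducibly on the symmetric matrices of trace zero, a space of dimension $(d-1)(d+2)/2$. The invariant quadratic form $\B\mapsto\EE\langle\B,\mathbf D\rangle^2$ is thus a multiple of $\|\B\|_F^2$, and its trace is $k(k+1)$. This gives \eqref{eq:psi}.

Finally, let $\alpha<1$ and $\cE_\alpha(\Phi)>0$. By \eqref{eq:mean}, some conjugate of $e^\B$ strictly lowers the energy. Its distance from $\I$ is $\|e^\B-\I\|$, which can be made arbitrarily small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

\begin{proof}
Write $H(\A)=\cE_1(\A\cdot\Phi)=\int_\Sigma J_\A(\Q(y))\,d\cH^k(y)$ and $m=k+1$. Invertible maps send distinct subspaces to distinct subspaces, so (c) implies (b). Clearly (b) implies (a).

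\emph{(a) implies (b).} Let $\B$ be small, symmetric and of trace zero. The continuous function $\U\mapsto H(e^{\U^\top\B\U})$ is at least $H(\I)$ by (a), and has mean $H(\I)$ by Theorem~\ref{thm:mean}. It is therefore constant, and $H(e^\B)=H(\I)$. The function $J_{e^\B}(\Q)$ is real analytic in $(\B,\Q)$, and $\Q$ ranges over a compact set. Hence $H(e^\B)$ is real analytic in $\B$, and the identity extends to all symmetric $\B$ of trace zero. Since $H$ is unchanged by scaling and by orthogonal factors on the left, polar decomposition gives (b).

\emph{(b) implies (c).} We pass to matrices of rank at most $m$, where the Jacobian is the absolute value of a harmonic function. Let
\[
\Omega=\{\P\in\R^{m\times d}:\P\Phi(x)\neq0\text{ for all }x\in\cM\},\qquad
h_y(\P)=\frac{\det(\P\Q(y))}{\|\P\Q(y)_1\|^{m}}.
\]
The set $\Omega$ is open because $\cM$ is compact. Given $\P\in\Omega$, pad it with zero rows to a square matrix and approximate the result by invertible matrices $\A_n$. The denominators in \eqref{eq:J} stay bounded away from zero, so $J_{\A_n}(\Q(y))\to|h_y(\P)|$ uniformly in $y$. Thus (b) gives
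\begin{equation}\label{eq:const}
\int_\Sigma|h_y(\P)|\,d\cH^k(y)=H(\I)\qquad\text{for all }\P\in\Omega .
\end{equation}

\emph{Step 1: each $h_y$ is harmonic on $\Omega$.} Complete $\Q(y)$ to an orthogonal matrix $\mathbf O$. The columns $p_1,\dots,p_d\in\R^m$ of $\P\mathbf O$ are orthonormal coordinates on $\R^{m\times d}$, and in them
\[
h_y=\det[p_1,\dots,p_m]\,/\,\|p_1\|^m .
\]
This is linear or constant in each of $p_2,\dots,p_d$. As a function of $p_1$ it has the form $\langle a,p_1\rangle/\|p_1\|^m$. That is a multiple of a directional derivative of the fundamental solution of Laplace's equation in $\R^m$, so it is harmonic for $p_1\neq0$.

\emph{Step 2: for a.e.\ $y$, the function $h_y$ has no zero in $\Omega$.} Let $\mathcal B$ be an open ball with center $\P_0$ and closure in $\Omega$. By the mean value property,
\[
|h_y(\P_0)|=\Big|\frac1{|\mathcal B|}\int_{\mathcal B}h_y\Big|\leq\frac1{|\mathcal B|}\int_{\mathcal B}|h_y| .
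\]
By \eqref{eq:const}, both ends have integral $H(\I)$ over $\Sigma$. So equality holds for a.e.\ $y$, and for these $y$ the function $h_y$ does not change sign on $\mathcal B$. Its numerator is a nonzero polynomial, so it does not vanish identically on $\mathcal B$. By the strong maximum principle it has no zero in $\mathcal B$. Countably many such balls cover $\Omega$.

\emph{Step 3: if $h_y$ has no zero in $\Omega$, then $[\cS_y]\subset\Sigma$.} Suppose that $v\in\cS_y$ is a unit vector with $[v]\notin\Sigma$. The compact set $\cK=(\I-vv^\top)\Phi(\cM)$ then avoids the origin. For small $r$ it is covered by $O(r^{-k})$ balls of radius $r$ centered in $\cK$, because it is a Lipschitz image of $\cM$.

Let $\G\in\R^{m\times d}$ be a standard Gaussian matrix and fix $R>0$. If $\|\G\|\leq R$ and $\G$ annihilates a point of $\cK$, then $\|\G z\|\leq Rr$ at one of the centers $z$. This has probability $O(r^{-k}(Rr)^{k+1})$, which tends to zero with $r$. As $R$ is arbitrary, almost surely $\G$ annihilates no point of $\cK$. Then $\P=\G(\I-vv^\top)$ lies in $\Omega$. But $\P v=0$, so $\P\Q(y)$ is singular and $h_y(\P)=0$, a contradiction.

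\emph{Step 4.} For distinct $m$-dimensional subspaces $\cS$ and $\cS'$, the set $[\cS]\cap[\cS']$ is null. Since $\cH^k(\Sigma)<\infty$, only finitely many such subspaces $\cS_1,\dots,\cS_K$ satisfy $[\cS_j]\subset\Sigma$. By Steps 2 and 3, for a.e.\ $y\in\Sigma$ the subspace $\cS_y$ is one of them, and $y\in[\cS_y]$. This proves (c).

Now let $\Phi$ be a $C^1$ immersion, and let $\cS(x)$ be the span of $\Phi(x)$ and the range of $D\Phi(x)$. By (G1) and (c), almost every $x$ lies in some $\Phi^{-1}(\cS_j)$. At every density point of that set, $D\Phi(x)$ maps into $\cS_j$, so $\cS(x)=\cS_j$. The continuous map $x\mapsto\cS(x)$ therefore takes all its values in $\{\cS_1,\dots,\cS_K\}$, and so it is constant on each cluster.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stable}}

A perturbation may separate sheets that coincide under $\phi$, and the new image may then miss some subspaces of codimension $k$. The Crofton formula therefore does not give the bound directly. We glue the sheets back together and check that this does not increase the volume.

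\begin{proof}
Let $\Sigma'$ be the image of $\Psi$ in $\mathbb{RP}^{d-1}$. All implied constants depend only on $\Phi$ and $\cM$. Fix $j$, and let $\mathbb S$ be the unit sphere of $\cS_j$.

\emph{Step 1: local graphs.} By compactness, $\mathbb S$ is covered by finitely many open caps $O_a$ with the following property. On a slightly larger closed cap there is a $C^1$ map $\sigma_a$ into $\cM$ such that $s_a\Phi\circ\sigma_a$ is the identity for a sign $s_a$.

Every vector near $\mathbb S$ is a positive multiple of $u+z$ for unique $u\in\mathbb S$ and $z\in\cS_j^\perp$, and $(u,z)$ depends smoothly on the vector. In these coordinates $s_a\Psi\circ\sigma_a$ is within $O(\epsilon)$ of $u\mapsto(u,0)$ in Lipschitz norm. For small $\epsilon$, the contraction mapping theorem gives its first coordinate a right inverse on $O_a$ with bounded Lipschitz constant. Hence there are maps $\zeta_a:O_a\to\cS_j^\perp$ with $\|\zeta_a\|_\Lip=O(\epsilon)$ such that
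\[
\Gamma_j'=\bigcup_a\{[u+\zeta_a(u)]:u\in O_a\}\subset\Sigma' .
\]
To each index $a$ we add an index $-a$ with $O_{-a}=-O_a$ and $\zeta_{-a}(u)=-\zeta_a(-u)$. This leaves $\Gamma_j'$ unchanged.

\emph{Step 2: gluing.} Fix a smooth partition of unity $(\chi_a)$ subordinate to the caps, with $\chi_{-a}(u)=\chi_a(-u)$. Then $\zeta=\sum_a\chi_a\zeta_a$ is odd and $\|\zeta\|_\Lip=O(\epsilon)$. Let $\Gamma_j=\{[u+\zeta(u)]:u\in\mathbb S\}$. For any $\mathbf L\in\R^{k\times d}$, the map $u\mapsto\mathbf L(u+\zeta(u))$ is odd and continuous from a $k$-sphere to $\R^k$. By the Borsuk--Ulam theorem it has a zero. Thus $\Gamma_j$ meets every subspace of codimension $k$, and (G4) gives $\cH^k(\Gamma_j)\geq\omega_k$.

\emph{Step 3: comparison.} Project both sets onto $[\cS_j]$ by $[u+z]\mapsto[u]$. On each of our graphs this projection has Jacobian $1+O(\epsilon)$. Let $\mathcal D$ be the set of $[u]$ for which two of the defined values $\zeta_a(u)$ differ. Over the complement of $\mathcal D$, the sets $\Gamma_j$ and $\Gamma_j'$ coincide. Over each point of $\mathcal D$, the set $\Gamma_j$ has one point and $\Gamma_j'$ has at least two. By the area formula, for small $\epsilon$,
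\[
\cH^k(\Gamma_j')-\cH^k(\Gamma_j)\geq\big(2-O(\epsilon)\big)\cH^k(\mathcal D)-\big(1+O(\epsilon)\big)\cH^k(\mathcal D)\geq0 .
\]

\emph{Step 4: summation.} The subspaces tangent to $\Gamma_j'$ are within $O(\epsilon)$ of $\cS_j$ in the Grassmannian. The $\cS_j$ are distinct, so by (G3) the sets $\Gamma_j'$ have pairwise null intersections for small $\epsilon$. Therefore $\cE_1(\Psi)\geq\sum_j\cH^k(\Gamma_j')\geq K\omega_k$.

If equality holds, then $\Psi$ minimizes $\cE_1$ on an open set containing it. Since $\A\cdot\Psi\to\Psi$ in Lipschitz norm as $\A\to\I$, it is a last-layer minimizer. Theorem~\ref{thm:rigid} applies, and the volume $K\omega_k$ determines the number of subspaces.
\end{proof}

\subsection{Proof of Theorem \ref{thm:curves}}

We use the theorem of \citet{Mos65} in the following form, which his flow construction provides. Let $\cM_j$ be closed and connected, and let $\eta_n\to1$ in $C^\infty(\cM_j)$ with $\int_{\cM_j}\eta_n\,d\nu=\nu(\cM_j)$. Then, for large $n$, there are diffeomorphisms $T_n$ of $\cM_j$ that carry $\nu$ to $\eta_n\nu$ and tend to the identity in $C^\infty$.

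\begin{proof}
Put $\nu_j=\nu(\cM_j)$. The function $t\mapsto t^{1-\alpha}$ is convex. So a positive density $\rho$ of total mass $\nu_j$ on a set $\Gamma$ satisfies
\begin{equation}\label{eq:jensen}
\int_\Gamma\rho^{1-\alpha}\,d\cH^k\geq\nu_j^{1-\alpha}\,\cH^k(\Gamma)^\alpha,
\end{equation}
with equality when $\rho$ is constant.

\emph{Sufficiency.} The $\cS_j$ are distinct and $\cE_\alpha(\Phi)=\sum_j\nu_j^{1-\alpha}\omega_k^\alpha$. Let $\Psi$ be close to $\Phi$ in Lipschitz norm, with cluster images $\Sigma_j'$. The restriction $\Phi|_{\cM_j}$ is a local diffeomorphism onto the unit sphere of $\cS_j$, so it covers $\cS_j$ regularly. Theorem~\ref{thm:stable} gives $\cH^k(\Sigma_j')\geq\omega_k$. Also $D\Psi$ has rank $k$ almost everywhere, and the subspaces tangent to $\Sigma_j'$ are close to $\cS_j$. By (G3) the sets $\Sigma_j'$ have pairwise null intersections. Summing \eqref{eq:jensen} over $j$ gives $\cE_\alpha(\Psi)\geq\cE_\alpha(\Phi)$.

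\emph{Necessity.} Fix $j$. All perturbations below act on $\cM_j$ alone. Let $\eta$ be smooth with $\int_{\cM_j}\eta\,d\nu=0$, and let $\rho_\eta$ be the density of the image of $\eta\nu$. Then $|\rho_\eta|\leq\|\eta\|_\infty\rho$. By Moser's theorem, for small $t$ the density $\rho+t\rho_\eta$ is produced by a reparametrization of $\Phi$ that tends to $\Phi$ as $t\to0$. Local minimality gives
\[
0=\frac{d}{dt}\Big|_{t=0}\int_{\Sigma_j}(\rho+t\rho_\eta)^{1-\alpha}\,d\cH^k=(1-\alpha)\int_{\cM_j}(\rho\circ\phi)^{-\alpha}\,\eta\,d\nu .
\]
As $\eta$ is arbitrary, $\rho$ is a.e.\ constant on $\Sigma_j$.

Suppose that $\Phi|_{\cM_j}$ is not a last-layer minimizer of $\cE_1$. Choose $\A_n\to\I$ with $\cH^k(\A_n\Sigma_j)<\cH^k(\Sigma_j)$. Let $\eta_n$ be the ratio of the Jacobians of $\A_n\cdot\Phi$ and $\Phi$, multiplied by the constant that makes $\int_{\cM_j}\eta_n\,d\nu=\nu_j$. Then $\eta_n\to1$ in $C^\infty$. Take $T_n$ from Moser's theorem, and replace $\Phi$ on $\cM_j$ by $(\A_n\cdot\Phi)\circ T_n$.

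By the formula in (G1), the new cluster has constant density on $\A_n\Sigma_j$. Its energy $\nu_j^{1-\alpha}\cH^k(\A_n\Sigma_j)^\alpha$ is strictly smaller than before. Any new overlap with other clusters can only lower the total, because $(a+b)^{1-\alpha}\leq a^{1-\alpha}+b^{1-\alpha}$ for $a,b>0$. The new encoders tend to $\Phi$ in Lipschitz norm, which contradicts local minimality. So Theorem~\ref{thm:rigid} applies to $\Phi|_{\cM_j}$ and gives $\Sigma_j=[\cS_j]$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:finite}}

\begin{proof}
Say that $\Psi$ is \emph{$\eta$-close} to $\Phi$ if, for all $x,x'\in\cM$ and $s=\pm1$,
\[
\big\|(\Psi(x)-s\Psi(x'))-(\Phi(x)-s\Phi(x'))\big\|\leq\eta\,\|\Phi(x)-s\Phi(x')\| .
\]
Let $\eta<\sqrt\lambda$. The distances $\delta_i$ for such a $\Psi$ are at most twice those for $\Phi$. By \eqref{eq:tail} and a union bound, the maximum of the latter tends to zero in probability. Lemmas~\ref{lem:g}(c) and~\ref{lem:excess} and Theorem~\ref{thm:limit} then give
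\begin{equation}\label{eq:uniform}
(1-\eta\lambda^{-1/2})^{2p}\beta\cE_\alpha(\Phi)-o(1)\leq L_N(\Psi)\leq(1+\eta\lambda^{-1/2})^{2p}\beta\cE_\alpha(\Phi)+o(1).
\end{equation}
Here $o(1)$ tends to zero in probability and does not depend on the $\eta$-close encoder $\Psi$.

Fix $\Phi\in\cF$, an invertible $\A$ and $\eta>0$. We claim that, for all $\Psi$ in a neighborhood of $\Phi$, the encoder $\Psi$ is $\eta$-close to $\Phi$ and $\A\cdot\Psi$ is $\eta$-close to $\A\cdot\Phi$.

In case (i) we take neighborhoods in $\cK$. Then $\Psi=\A'\cdot\Phi$ with $\A'$ near $\I$, and $\A\cdot\Psi=(\A\A'\A^{-1})\cdot(\A\cdot\Phi)$. The claim holds because $u\mapsto\A'u/\|\A'u\|-u$ is odd and has Lipschitz constant $O(\|\A'-\I\|)$ on the sphere.

In case (ii), $\|\Phi(x)-\Phi(x')\|/\|x-x'\|$ and $\|\Phi(x)+\Phi(x')\|$ are bounded away from zero. So $\Psi$ is $O(\|\Psi-\Phi\|_\Lip)$-close to $\Phi$. The same bounds hold for $\A\cdot\Phi$, and $\Psi\mapsto\A\cdot\Psi$ is continuous in Lipschitz norm. This proves the claim.

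For each $\Phi\in\cF$ choose an invertible $\A$ with $\|\A-\I\|\leq\epsilon$ and
\[
2c_\Phi:=\beta\cE_\alpha(\Phi)-\beta\cE_\alpha(\A\cdot\Phi)>0 .
\]
Apply \eqref{eq:uniform} to $\Phi$ and to $\A\cdot\Phi$ with $\eta$ small. With probability tending to one, $L_N(\A\cdot\Psi)\leq L_N(\Psi)-c_\Phi$ throughout a fixed neighborhood of $\Phi$. Finitely many of these neighborhoods cover $\cF$. Take $c$ to be the least of the corresponding $c_\Phi$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:const}}

\begin{proof}
We must compute $\beta=\EE g(\Pi)$ for the planar Poisson process of intensity one. The function $G$ is convex in $w$. Put $o=-(1-\lambda)\bar v/\lambda$. Then $\partial G/\partial w_v$ is a positive multiple of $\|v-o\|^2-\|o\|^2$. So $w$ is optimal exactly when it is supported on points of $\Pi$ nearest to $o$.

A minimizer over the points in a large ball satisfies this criterion, because it has $\|\bar v\|\leq\delta(\Pi)$. Strict convexity in $\bar v$ makes $\bar v$ and $o$ unique. Almost surely no four points of $\Pi$ are cocircular, so $w$ is unique and has $n\in\{1,2,3\}$ support points. Let $R$ be their distance from $o$, and put $t=\bar v-o=\bar v/\lambda$. Then $q=R^2-\|t\|^2+\|\bar v\|^2$, which gives
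\[
g(\Pi)=\tfrac12\lambda(1-\lambda)\,Y,\qquad Y=R^2-(1-\lambda)\|t\|^2 .
\]
The disc of radius $R$ about $o$ is empty with probability $e^{-\pi R^2}$. By the Mecke formula \citep{SW08}, $\EE Y=I_1+I_2+I_3$, where
\[
I_n=\frac1{n!}\int Ye^{-\pi R^2}\,dv_1\cdots dv_n .
\]
The integral runs over tuples that admit a point $\bar v$ in the relative interior of their convex hull and a point $o$ equidistant from them, with $(1-\lambda)\bar v+\lambda o=0$.

For $n=1$ we have $v_1=\lambda t$ and $R=\|t\|$. Hence $I_1=\lambda^3\int\|t\|^2e^{-\pi\|t\|^2}dt=\lambda^3/\pi$.

For $n=2$ write $v_{1,2}=z\pm ru$, with $u$ the unit vector of angle $\theta$. Write also $\bar v=z+au$ with $|a|<r$, and $o=z+bu^\perp$. Then $z=-(1-\lambda)au-\lambda bu^\perp$, so $dv_1dv_2=4\lambda(1-\lambda)\,r\,dr\,d\theta\,da\,db$. Hence
\[
I_2=4\pi\lambda(1-\lambda)\int_0^\infty\!\!\int_\R\int_{-r}^r\big(r^2-(1-\lambda)a^2+\lambda b^2\big)e^{-\pi(r^2+b^2)}\,r\,da\,db\,dr=\frac{2\lambda(1-\lambda^2)}{\pi}.
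\]

For $n=3$ write $v_i=o+Ru_i$, with unit vectors $u_i$ of angles $\theta_i$. Let $\Delta$ be the area of the triangle $u_1u_2u_3$. The Jacobian of this substitution is $2\Delta R^3$ \citep[Theorem~7.3.1]{SW08}. We have $t=Rx$ and $o=-(1-\lambda)Rx$, with $x$ in that triangle. The mean of $\|x\|^2$ over the triangle is $(3+\|u_1+u_2+u_3\|^2)/12$. Thus
\[
I_3=\frac{(1-\lambda)^2}{3}\int_0^\infty R^7e^{-\pi R^2}dR\int\Delta^2\Big(1-(1-\lambda)\frac{3+\|u_1+u_2+u_3\|^2}{12}\Big)d\theta_1d\theta_2d\theta_3 .
\]
View the $u_i$ as complex numbers. Then $4\Delta=|V|$ with $V=\prod_{i<j}(u_i-u_j)$. Each of $V$ and $(u_1+u_2+u_3)V$ is a signed sum of six distinct monomials. By Parseval's identity, both $\Delta^2$ and $\Delta^2\|u_1+u_2+u_3\|^2$ have integral $3\pi^3$. The radial integral is $3/\pi^4$, so $I_3=(1-\lambda)^2(2+\lambda)/\pi$.

Adding the three terms gives $\EE Y=(2-\lambda)/\pi$. Hence $\beta=\lambda(1-\lambda)(2-\lambda)/(2\pi)$, and Theorem~\ref{thm:limit} with $\alpha=1$ completes the proof.
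\end{proof}

\end{document}
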